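# From reinforced processes to transfer matrices: the memory cost of multiscale measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale measures are governed by a weighted sum of conditional Kullback–Leibler divergences, recently identified as the rate function of a reinforced multinomial process. We ask how much memory a sampling mechanism needs in order to have this rate function. The hierarchy is finite, with at least two levels and at least two branches at each, and the base measure has full support. For irreducible finite-state chains emitting bounded batches of samples, the rate function is attainable exactly when the weights are rational. We compute the least number of states and show that the reinforced process attains it. With one sample per step, an aperiodic hidden Markov realization exists exactly when the weights are integers, while an exponentially mixing stationary realization exists for all positive weights. If some weight is irrational and not a Liouville number, the memory needed by a hidden Markov chain to reach uniform accuracy $\varepsilon$ is of order $\log\log(1/\varepsilon)$ bits.

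## 1 Introduction

This work concerns multiscale measures, which describe systems whose degrees of freedom equilibrate one after another, each group at its own temperature. On a space $X=X_r\times\cdots\times X_1$ with Hamiltonian $H$, the variables in $X_r$ are averaged first, at inverse temperature $\zeta_r$. Their free energy then acts as a Hamiltonian on $X_{r-1}$, at inverse temperature $\zeta_{r-1}$, and so on up to the root of the hierarchy.

The resulting measure maximizes $\langle H\rangle_p-I(p)$, where $I$ is the sum of the conditional relative entropies of the levels, weighted by the temperatures $c_\ell=1/\zeta_\ell$ [1, 2]. Camilli, Contucci and Mingione [1] found a random experiment with rate function $I$. Balls fall through the hierarchy, and the population of each box is multiplied by $c_\ell/c_{\ell-1}$ and rounded down before it is passed on. They also showed that Bernoulli thinning, used in place of this rescaling, gives a different rate function.

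If the experiment is run one ball at a time, the rounding obliges each box to remember a fractional part. Bernoulli thinning remembers nothing. Our aim is to decide whether this memory is an artifact of the construction: *how much memory does any sampling mechanism need in order to have the multiscale rate function?*

We give an exact answer for irreducible finite-state chains that emit a bounded batch of balls at each step (Theorem 1). Such a chain exists if and only if the temperatures are rational, and none has fewer states than the reinforced process. We then require exactly one ball per step, so that no ball is created or destroyed. The available mechanisms depend on the arithmetic of the temperatures (Theorem 6):

| Stationary sequence with rate function $I$ | Exists exactly when |
|---|---|
| exponentially mixing | always |
| finite-state hidden Markov | all $c_\ell$ are rational |
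| aperiodic finite-state hidden Markov | all $c_\ell$ are integers |
| ergodic Markov of finite order, or of finite energy | all $c_\ell$ equal $1$ |

Classical realization theory for hidden Markov chains prescribes the whole law of the process [3], whereas we prescribe only a rate function. Kucherenko and Quas [4] realize essentially arbitrary convex functions as pressures, by designing continuous observables of infinite range. Our observables are fixed and depend on one site. The Perron root of a polynomial matrix is a standard invariant in symbolic dynamics [5]. The work closest to our lower bound is that of Bruderer et al. [6], who use the characteristic polynomial of a tilted generator to bound the number of states from the cumulants of a counting process.

Here the cumulants are not given, because the normalized histogram forgets the total population. We recover them using Ax's theorem on functional transcendence [7], and then count the branches of the multiscale partition function. To our knowledge the realization problem for $I$ has not been studied before.

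Section 2 fixes the notation. Section 3 determines the least number of states. Section 4 treats stationary sequences, and Section 5 approximate realizations.

## 2 Definitions

Throughout, $r\geq2$ and $X_1,\dots,X_r$ are finite sets with $k_\ell=|X_\ell|\geq2$. The *boxes* of level $\ell$ are the elements of $B_\ell=X_\ell\times\cdots\times X_1$, with $B_0=\{\varnothing\}$. The *leaves* are the elements of $B_r=X$. We write $a\prec b$ when $a$ is a child of $b$, and $x^\ell$ for the box of level $\ell$ containing the leaf $x$. We set $M=|B_1|+\dots+|B_r|$.

Let $\mathcal P_X$ be the set of probability measures on $X$. For $p\in\mathcal P_X$, let $p(b)$ be the mass of the box $b$, and let $p_a=p(a)/p(b)$ for $a\prec b$. We fix $q\in\mathcal P_X$ with full support and weights $c_1,\dots,c_r>0$, and define

$$
I(p)=\sum_{\ell=1}^r c_\ell\sum_{b\in B_{\ell-1}}p(b)\sum_{a\prec b}p_a\log\frac{p_a}{q_a}. \tag{2.1}
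$$

For $p$ with full support we have, on the simplex,

$$
I(p)=p\cdot G^p,\qquad \mathrm dI=G^p\cdot \mathrm dp,\qquad\text{where}\quad G^p(x):=\sum_{\ell=1}^r c_\ell\log\frac{p_{x^\ell}}{q_{x^\ell}}. \tag{2.2}
$$

### 2.1 Generating functions

Let $s>0$, which will be the number of balls emitted per step. Put $c_0=1$, $c_{r+1}=s$ and $m_\ell=c_\ell/c_{\ell-1}$. For $z\in(0,\infty)^X$ define

$$
W_x=z_x^{\,m_{r+1}}\quad(x\in X),\qquad W_b=\Big(\sum_{a\prec b}q_aW_a\Big)^{m_\ell}\quad(b\in B_{\ell-1},\ \ell\le r), \tag{2.3}
$$

and $W=W_\varnothing$.

**Definition 1** (Multiscale pressure and measure). Take $s=1$ and $z=e^H$. The multiscale pressure is $P(H)=\log W$. The multiscale measure of $H$ has conditional probabilities $p_a$ proportional to $q_aW_a$ among siblings.

This is the construction of [1], with a priori measure $q$ and $\zeta_\ell=1/c_\ell$. For general $s$ one has $\log W(e^H)=P(sH)$. Backward induction in (2.3) gives

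$$
P(G^p+t)=t\quad(t\in\mathbb R),\qquad H=G^p+P(H)\ \text{ if $p$ is the multiscale measure of $H$}. \tag{2.4}
$$

The function $I$ is continuous and convex, and

$$
P(H)=\max_{p\in\mathcal P_X}\{p\cdot H-I(p)\}. \tag{2.5}
$$

This is the variational principle of [1, Section 3], once the terms containing $q$ are absorbed into $H$.

### 2.2 Sampling schemes

**Definition 2** (Finite-state scheme). A scheme with $d$ states is a finitely supported kernel $K(i;j,\nu)$, with $1\le i,j\le d$ and $\nu\in\mathbb Z_{\ge0}^X$. From state $i$, with probability $K(i;j,\nu)$, the scheme moves to $j$ and emits $\nu_x$ balls into each leaf $x$. We assume that the chain of states is irreducible and that not all batches $\nu$ are empty.

Let $N_n$ be the sum of the first $n$ batches and $|N_n|$ the total number of balls. Let $\widehat p_n=N_n/|N_n|$, with $\widehat p_n=q$ if $N_n=0$. The scheme *realizes* $I$ if $\widehat p_n$ satisfies the large deviation principle (LDP) with speed $n$ and rate function $I$.

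No hierarchical structure is imposed on a scheme, and its total population may fluctuate. Its transfer matrix and pressure are

$$
A(z)_{ij}=\sum_\nu K(i;j,\nu)z^\nu,\qquad \Lambda(H)=\log\rho\big(A(e^H)\big), \tag{2.6}
$$

where $\rho$ is the spectral radius. We use two standard facts.

**(F1)** The Perron root is simple and $\Lambda$ is real-analytic. From any initial state, $n^{-1}\log\mathbb E e^{H\cdot N_n}\to\Lambda(H)$. The vector $N_n/n$ satisfies the LDP with good rate function $J=\Lambda^*$, whose only zero is $\nabla\Lambda(0)$ [8, Sections 2.3 and 3.1].

**(F2)** If $v\cdot\nabla^2\Lambda(0)v=0$, then $v\cdot(N_n-n\nabla\Lambda(0))$ is bounded by a deterministic constant. Indeed, by the Poisson equation it is a bounded term plus a martingale whose increments have stationary variance $v\cdot\nabla^2\Lambda(0)v$.

Suppose that

$$
\Lambda(H)=P(sH)\qquad\text{for all }H\in\mathbb R^X. \tag{2.7}
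$$

Then $|N_n|=sn+O(1)$ by (F2), and $J(sp)=I(p)$ by (2.5). Hence (2.7) implies that the scheme realizes $I$.

## 3 Multiscale measures from finite memory

### 3.1 The case of two scales

Take $r=2$, $c_1=1$ and $c_2=u/g$ in lowest terms. At each step one ball enters a random parent box. A parent that has received $R$ balls has passed $\lfloor uR/g\rfloor$ balls to its children. To continue, it only needs to know $R$ modulo $g$. The reinforced process is therefore a scheme with $g^{|X_1|}$ states. Its Perron root is

$$
W(z)=\sum_{b\in B_1}q_b\Big(\sum_{x\prec b}q_xz_x\Big)^{u/g}.
$$

Each summand has $g$ complex determinations, so $W$ has $g^{|X_1|}$ of them. By analytic continuation, a polynomial matrix with Perron root $W$ has all of them as eigenvalues, and so cannot be smaller. The main difficulty is to show that the rate function forces a Perron root of this type.

### 3.2 The least number of states

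Suppose that $c_1,\dots,c_r$ and $s=c_{r+1}$ are rational. For $0\le\ell\le r+1$, let $g_\ell=g_\ell(s)$ be the least positive integer $g$ such that $gc_j/c_\ell\in\mathbb Z$ for all $\ell\le j\le r+1$. It is the smallest population of a level-$\ell$ box that passes through all later rescalings without remainder. Equivalently, $g_{r+1}=1$ and

$$
g_{\ell-1}\ \text{ is the denominator of }\ m_\ell/g_\ell . \tag{3.1}
$$

Set

$$
D(s)=g_0\prod_{\ell=1}^r g_\ell^{\,|B_\ell|-|B_{\ell-1}|}. \tag{3.2}
$$

Since $g_\ell(c_r)$ divides $g_\ell(s)$ for $\ell\le r$, the smallest value of $D(s)$ is $D(c_r)$.

**Theorem 1.**

(a) *A finite-state scheme realizing $I$ exists if and only if $c_1,\dots,c_r$ are rational.*

(b) *In that case the least number of states is $D(c_r)$. It is attained by the reinforced multinomial process with $\lfloor c_1n\rfloor$ initial balls, run sequentially.*

(c) *Every scheme realizing $I$ satisfies $|N_n|=sn+O(1)$ for some rational $s$, with a deterministic error bound, and has at least $D(s)$ states. The characteristic polynomial of its transition matrix is divisible by that of the scheme in* (b).

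*Remark 1.* The exponent $|B_\ell|-|B_{\ell-1}|$ is the number of free parameters in the conditional law of level $\ell$. Each of them costs $\log_2g_\ell$ bits. Part (c) complements the example of random thinning in [1, Section 4.3], where the histogram is normalized level by level. For the histogram of leaf counts, the population is necessarily deterministic up to a bounded error, whatever finite-state scheme is used.

The proof rests on three lemmas. The first uses the following result.

*Ax's theorem* [7, Theorem 3]. Let $\mathbb F$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_j$, whose common field of constants is $\mathbb F_0$. Let $y_1,\dots,y_n\in\mathbb F$ be $\mathbb Q$-linearly independent modulo $\mathbb F_0$. Let $e_1,\dots,e_n\in\mathbb F\setminus\{0\}$ satisfy $\partial_he_i=e_i\,\partial_hy_i$ for all $h,i$. Then

$$
\operatorname{trdeg}_{\mathbb F_0}\mathbb F_0(y_1,\dots,y_n,e_1,\dots,e_n)\ \ge\ n+\operatorname{rank}(\partial_hy_i).
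$$

**Lemma 2** (Rigidity). *If a scheme realizes $I$, then $c_1,\dots,c_r$ are rational and (2.7) holds for a rational $s>0$.*

*Proof.* *Step 1: an identity between logarithms.* Apart from the event $N_n=0$, we have $\widehat p_n\in U$ exactly when $N_n/n$ lies in the cone over $U$. Comparing the two LDPs and shrinking $U$ to a point gives

$$
\min_{t\ge0}J(tp)\le I(p)\le\inf_{t>0}J(tp).
$$

Also $J(0)>0$, since $\nabla\Lambda(0)\neq0$. It follows that $\nabla\Lambda(0)=s_0q$ for some $s_0>0$, and that $I(p)=\min_{t>0}J(tp)$ for $p$ near $q$.

The matrix $\Sigma=\nabla^2\Lambda(0)$ is positive definite on $q^\perp$. Otherwise (F2) gives $v\ne0$ with $v\cdot N_n$ bounded. Then $J(tp)=\infty$ whenever $t>0$ and $v\cdot p\neq0$, which contradicts the finiteness of $I$ near $q$.

Consider the following equations in the unknowns $(H,s)$:

$$
\nabla\Lambda(H)=sp,\qquad p\cdot H=0. \tag{3.3}
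$$

At $p=q$ they have the solution $(0,s_0)$. The linearized system $\Sigma\dot H=\dot sq$, $q\cdot\dot H=0$ implies $\dot H\cdot\Sigma\dot H=0$, so it has only the zero solution. Hence (3.3) defines analytic functions $H(p)$, $s(p)$ near $q$.

Put $\lambda(p)=\Lambda(H(p))$. For every $t$ we have $J(tp)\ge tp\cdot H-\Lambda(H)=-\lambda$, with equality at $t=s$. Thus $I=-\lambda$. Differentiating and using (3.3),

$$
\mathrm dI=-sp\cdot\mathrm dH=sH\cdot\mathrm dp .
$$

By (2.2), all coordinates of $sH-G^p$ are equal. Pairing with $p$ shows that their common value is $-I=\lambda$. With $L_a=\log(p_a/q_a)$, we obtain

$$
sH_x=\lambda+\sum_{\ell=1}^r c_\ell L_{x^\ell},\qquad x\in X. \tag{3.4}
$$

*Step 2: there is at most one such relation.* Let $k=|X|\ge4$. Let $\mathbb F$ be the fraction field of the real-analytic germs at $q$ on the simplex, with its $k-1$ partial derivatives. Its constants are $\mathbb R$. Put $z_x=e^{H_x}\in\mathbb F$ and $\mathbb K=\mathbb R(z,e^\lambda)$.

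The function $e^\lambda$ is a simple root of $F(z,t)=\det(t-A(z))$, which is a polynomial in $(z,t)$. Hence $\mathbb K$ is algebraic over $\mathbb R(z)$, and

$$
s\,p(x)=-\frac{z_x\,\partial_{z_x}F(z,e^\lambda)}{e^\lambda\,\partial_tF(z,e^\lambda)}\in\mathbb K .
$$

So $\mathbb K$ contains $s$, every $p(x)$ and every $e^{L_a}$, and $\operatorname{trdeg}_{\mathbb R}\mathbb K\le k$.

Let $V\subset\mathbb F/\mathbb R$ be the $\mathbb Q$-span of the classes of $\lambda$, the $H_x$ and the $L_a$. Choose a basis $y_1,\dots,y_n$ among these functions. Then $e^{y_i}\in\mathbb K$. The Jacobian of $y$ has rank $k-1$, because $p$ is a smooth function of the $L_a$.

Let $T$ be the kernel of the multiplication map $\mathbb K\otimes_{\mathbb Q}V\to\mathbb F/\mathbb K$. The field $\mathbb K(y)$ is generated over $\mathbb K$ by $n-\dim_{\mathbb K}T$ elements. Ax's theorem therefore gives

$$
\dim_{\mathbb K}T\ \le\ \operatorname{trdeg}_{\mathbb R}\mathbb K-(k-1)\ \le\ 1. \tag{3.5}
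$$

*Step 3: $s$ is constant and rational.* By (3.3) and (3.4), the space $T$ contains

$$
\tau_*=\sum_xp(x)\otimes H_x,\qquad \tau_x=s\otimes H_x-1\otimes\lambda-\sum_\ell c_\ell\otimes L_{x^\ell}.
$$

The functions $p(x)$ are $\mathbb Q$-linearly independent, and $H$ is not constant by (3.3). Hence $\tau_*\ne0$, and equality holds throughout (3.5). In particular, the $z_x$ are algebraically independent over $\mathbb R$, and $\tau_x=\kappa_x\tau_*$ for some $\kappa_x\in\mathbb K$.

Algebraic independence of the $z_x$ makes the $H_x$ linearly independent in $V$. For each leaf $x'$ choose a linear form $V\to\mathbb Q$ sending $H_x$ to $\delta_{xx'}$. Applying it to $\tau_x=\kappa_x\tau_*$ gives

$$
s\,\delta_{xx'}-\kappa_x\,p(x')\in\mathbb R .
$$

Take two distinct leaves $x',x''$ different from $x$. Since $p(x')/p(x'')$ is not constant, $\kappa_x=0$. Taking then $x'=x$ shows that $s$ is constant. Thus $\tau_x=0$ in $\mathbb R\otimes_{\mathbb Q}V$.

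Project the first factor onto $\mathbb R/s\mathbb Q$, and denote classes by a bar. For every leaf $x$,

$$
\bar1\otimes\lambda+\sum_\ell\bar c_\ell\otimes L_{x^\ell}=0 .
$$

The $L_a$ are linearly independent in $V$. Indeed, the conditional laws of different parents vary independently, and no nontrivial monomial is constant on a simplex with at least two vertices. Subtracting the identities for two leaves in different boxes of level $1$ gives $\bar c_\ell=0$ for all $\ell$. Since $\lambda=-I$ is not constant, also $\bar1=0$. Hence $s$ and all the $c_\ell$ are rational.

*Step 4: conclusion.* Regard $z$ again as a free variable. The function $f(z)=\rho(A(z))-W(z)$ is analytic on $(0,\infty)^X$, and it is algebraic over $\mathbb R(z)$ by Step 3. By (3.4) and (2.4), it vanishes at all the points $e^{H(p)}$.

If $f\not\equiv0$, it satisfies an equation $\sum_j\alpha_j(z)f^j=0$ with polynomial coefficients and $\alpha_0\ne0$. Then $\alpha_0(e^{H(p)})\equiv0$, which contradicts the algebraic independence found in Step 3. So $f\equiv0$, which is (2.7). $\square$

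We next continue (2.3) to complex values. Let $\mathcal N$ be the set of complex families $\omega=(\omega_b)$, indexed by all boxes, such that

$$
e^{\omega_b/m_\ell}=\sum_{a\prec b}q_ae^{\omega_a}\qquad(b\in B_{\ell-1},\ \ell\le r).
$$

Put $z_x(\omega)=e^{\omega_x/m_{r+1}}$. A *determination* of $W$ at $z$ is a value $e^{\omega_\varnothing}$ with $\omega\in\mathcal N$ and $z(\omega)=z$. Determinations of $W_b$ are defined in the same way on the subtree of $b$.

**Lemma 3** (Branches). *Let $c_1,\dots,c_r,s$ be rational.*

(a) *If a scheme satisfies (2.7), every determination of $W$ at $z$ is an eigenvalue of $A(z)$.*

(b) *On a nonempty open subset of $(0,\infty)^X$, the function $W$ has at least $D(s)$ distinct determinations.*

(c) *At $z=(1,\dots,1)$, every $g_0$-th root of unity is a determination of $W$.*

*Proof.* (a) In the linear coordinates $\omega_\varnothing$ and $\eta_a=\omega_a-\omega_b/m_\ell$, the set $\mathcal N$ is the product of $\mathbb C$ and the complex manifolds

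$$
\mathcal N_b=\Big\{(\eta_a)_{a\prec b}:\ \sum_{a\prec b}q_ae^{\eta_a}=1\Big\}.
$$

The map $u_a=q_ae^{\eta_a}$ makes $\mathcal N_b$ a covering of the connected set $\{\sum_a u_a=1,\ \prod_a u_a\ne0\}$, with deck group $(2\pi i\mathbb Z)^{k_\ell}$. Since $k_\ell\ge2$, for each $a$ there is a small loop around $u_a=0$ on which no other coordinate winds. It adds $2\pi i$ to $\eta_a$ alone. Hence each $\mathcal N_b$ is connected, and so is $\mathcal N$.

By (2.7), the holomorphic function $\det(e^{\omega_\varnothing}-A(z(\omega)))$ vanishes at the real points of $\mathcal N$. Near such a point, omitting one $\eta_a$ for each parent gives a holomorphic chart in which real coordinates correspond to real points. The function therefore vanishes on an open subset of $\mathcal N$, hence everywhere.

(b) Let $\mu_g$ be the group of $g$-th roots of unity. Call two of its cosets in $\mathbb C^\times$ *unrelated* if they do not differ by any root of unity. By (3.1), as $Y$ runs over a coset of $\mu_{g_\ell}$, the values of $Y^{m_\ell}$ fill exactly one coset of $\mu_{g_{\ell-1}}$. Unrelated cosets give unrelated cosets, since $m_\ell$ is rational.

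Define $E_r=1$ and $E_{\ell-1}=E_\ell^{k_\ell}g_\ell^{k_\ell-1}$. We claim that for $b\in B_\ell$ and suitable positive variables inside $b$, the determinations of $W_b$ form $E_\ell$ unrelated cosets of $\mu_{g_\ell}$. For leaves this follows from the previous paragraph, with $g_{r+1}=1$.

Suppose the claim holds for the children of $b\in B_{\ell-1}$. By homogeneity, rescaling the variables inside a child $a$ multiplies its determinations by an arbitrary factor $t_a>0$. Let $u,u'$ be two choices of one determination for each child, before rescaling, and let $\epsilon$ be zero or a root of unity. Choosing $t$ outside countably many hyperplanes, we ensure that

$$
\sum_{a\prec b}q_at_a(u_a-\epsilon u'_a)=0\quad\Longrightarrow\quad u=\epsilon u' .
$$

By the induction hypothesis, $u=\epsilon u'$ forces $\epsilon\in\mu_{g_\ell}$. So the $(g_\ell E_\ell)^{k_\ell}$ sums $\sum_aq_at_au_a$ are distinct and nonzero, and they form $E_{\ell-1}$ unrelated cosets of $\mu_{g_\ell}$. Raising them to the power $m_\ell$ proves the claim for $b$.

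At the root we obtain $g_0E_0=D(s)$ determinations. They persist for nearby $z$, because none of the sums vanishes.

(c) Give all children of a box the same determination in $\mu_{g_\ell}$. The sum in (2.3) then equals that determination. By (3.1) and backward induction, every element of $\mu_{g_{\ell-1}}$ is a determination for the parent. $\square$

The last lemma runs the process of [1] sequentially. In this form it is a network of counters of the kind studied in [9].

**Lemma 4** (Counter scheme). *Let $c_1,\dots,c_r,s$ be rational. There is a scheme with exactly $D(s)$ states that satisfies (2.7).*

*Proof.* The root receives one ball per step. A box $b\in B_{\ell-1}$ that has received $R_b$ balls has released $\lfloor m_\ell R_b\rfloor$ balls in total. For $\ell\le r$, each released ball goes at once, independently, to a child $a$ with probability $q_a$. Balls released by the leaves are emitted.

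By (3.1), $m_\ell g_{\ell-1}\in g_\ell\mathbb Z$. So the residue of $R_b$ modulo $g_{\ell-1}$ determines both the future increments of $\lfloor m_\ell R_b\rfloor$ and its residue modulo $g_\ell$. The residues thus form a Markov chain on the set defined by

$$
\sum_{a\prec b}R_a\equiv\lfloor m_\ell R_b\rfloor\pmod{g_\ell}\qquad(b\in B_{\ell-1},\ \ell\le r).
$$

There are $g_0$ choices at the root, and $g_\ell^{k_\ell-1}$ choices for the children of each $b\in B_{\ell-1}$. The set has $D(s)$ elements.

From any initial state, a box that receives $n$ further balls releases a deterministic number $m_\ell n+O(1)$ of them. By backward induction and the multinomial theorem, the generating function of the output of its subtree lies between two positive constants times $W_b(z)^n$. Hence every closed communicating class of the chain is a scheme satisfying (2.7). By Lemma 3 such a class has at least $D(s)$ states, so the whole chain is irreducible. $\square$

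*Proof of Theorem 1.* By Lemma 2, a scheme realizing $I$ requires rational weights and satisfies (2.7) with $s$ rational. Thus $|N_n|=sn+O(1)$, and by Lemma 3 the scheme has at least $D(s)\ge D(c_r)$ states. For rational weights, Lemma 4 with $s=c_r$ attains this bound. In that case $m_{r+1}=1$, so $N_n$ is the vector of leaf counts of the reinforced multinomial process with $\lfloor c_1n\rfloor$ initial balls.

It remains to prove divisibility. On the open set of Lemma 3(b), the characteristic polynomial of the counter scheme with parameter $s$ has $D(s)$ simple roots. All of them are eigenvalues of $A(z)$. The remainder of $\det(t-A(z))$ on division by this monic polynomial is polynomial in $z$ and vanishes on an open set, so it vanishes identically. Now set $z=(1,\dots,1)$. Reducing residues modulo $g_\ell(c_r)$ maps the counter chain with parameter $s$ onto the one with parameter $c_r$. The characteristic polynomial of the latter therefore divides that of the former. $\square$

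## 4 Multiscale measures and stationary processes

A *stream* is a stationary sequence $(\xi_i)$ with values in $X$. It realizes $I$ if $n^{-1}\sum_{i\le n}\delta_{\xi_i}$ satisfies the LDP with speed $n$ and rate function $I$. We consider three further properties.

- A stream is *hidden Markov* if it is the stationary output of a finite-state scheme with exactly one ball per batch.
- It is *exponentially mixing* if there is $C$ such that $|\mathbb P(F\mid E)-\mathbb P(F)|\le Ce^{-n/C}$ whenever $E$ is a past event of positive probability and $F$ is a future event at least $n$ steps later.
- It has *finite energy* if there is $\delta>0$ such that $\mathbb P(\xi_i=x\mid\xi_j,\ 1\le j\le n,\ j\ne i)\ge\delta$ for all $x$ and $1\le i\le n$. This includes Gibbs measures of absolutely summable interactions.

### 4.1 A hierarchy of clocks

We replace the rescaling of populations by a competition between siblings. Each box carries a renewal clock with Gamma waiting times of shape $c_\ell$, and a ball goes to the child whose clock rings first. We give a discrete description. It combines Erlang's method of stages [10] with the representation of a Gamma law of shape below one as a mixture of exponentials [11].

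For $0<\theta<1$ let

$$
\pi_\theta(\mathrm dv)=\frac{\sin\pi\theta}{\pi}\,\frac{v^{-\theta}}{1+v}\,\mathrm dv\quad(v>0),\qquad\text{so that}\qquad\int\frac{1+v}{w+v}\,\pi_\theta(\mathrm dv)=w^{-\theta}\quad(w>0). \tag{4.1}
$$

**Definition 3** (Clock process). Each box $a\in B_\ell$, $\ell\ge1$, has a clock that cycles through $\lceil c_\ell\rceil$ phases. On entering a phase it draws a number $v_a\ge0$. If the fractional part $\theta$ of $c_\ell$ is positive, the first phase uses the law $\pi_\theta$. In all other cases $v_a=0$.

A ball in box $b$ is routed as follows. Select a child $a$ with probability proportional to $q_a(1+v_a)$ and advance its clock by one phase; call this a *tick*. Repeat until some clock completes its cycle, and move the ball to that child. Balls enter the root one after another, and $\xi_i$ is the leaf reached by the $i$-th ball.

In Section 5 we will change the laws of the $v_a$. For arbitrary laws, let $\varphi_{\ell,j}(w)$ be the mean of $(1+v)/(w+v)$ in phase $j$ of a level-$\ell$ clock, and set

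$$
\varphi_\ell=\prod_j\varphi_{\ell,j},\qquad \widetilde G^p(x)=-\sum_{\ell=1}^r\log\varphi_\ell\big(p_{x^\ell}/q_{x^\ell}\big). \tag{4.2}
$$

For the laws of Definition 3, (4.1) gives $\varphi_\ell(w)=w^{-c_\ell}$ and $\widetilde G^p=G^p$.

**Proposition 5.**

(a) *For arbitrary laws of the $v_a$ and every $p$ with full support, $\mathbb E\exp\sum_{i\le n}\widetilde G^p(\xi_i)$ is bounded above and away from zero, uniformly in $n$ and in the initial state.*

(b) *For the laws of Definition 3, the state of the clocks between successive balls satisfies Doeblin's condition.*

*Proof.* (a) Let $w_a=p_a/q_a$, and let $j_a$ be the current phase of $a\in B_\ell$. Put

$$
h=\prod_ah_a,\qquad h_a=\frac{1+v_a}{w_a+v_a}\prod_{j>j_a}\varphi_{\ell,j}(w_a).
$$

The function $h$ is bounded above and away from zero. Let $Y$ be $h$ multiplied by one factor $\varphi_\ell(w_a)^{-1}$ for every cycle completed so far by every clock $a$.

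Given that $a$ ticks, the mean of $Y$ is multiplied by $(w_a+v_a)/(1+v_a)$, whether or not a cycle is completed. Averaging over the selected child gives the factor

$$
\frac{\sum_{a\prec b}q_a(w_a+v_a)}{\sum_{a\prec b}q_a(1+v_a)}=1 .
$$

So $Y$ is a martingale. Each ball takes a bounded number of ticks, and after $n$ balls $Y=h\exp\sum_{i\le n}\widetilde G^p(\xi_i)$. Optional stopping proves (a).

(b) Call a clock *calm* if $v_a\le1$. We prescribe a bounded sequence of ticks and require every new draw to be at most $1$. Among calm siblings, a prescribed child $a$ is selected with probability at least $q_a/2$, so balls can be steered at will. In any box, a child $a$ with the largest $v_a$ is selected with probability at least $q_a$.

As long as some clock is not calm, steer the next ball to a box of least level having a non-calm child. In every box with a non-calm child, tick a child with the largest $v_a$. Each such ball calms at least one clock. Adding arbitrary steered balls if necessary, all clocks are calm after exactly $M$ balls.

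Next send one ball to each leaf, in a fixed order. In each box that a ball crosses, first advance the clocks of the other children to their last phase. At the end, the phases do not depend on the initial state, and every $v_a$ has been redrawn. Hence the law after $M+|X|$ balls dominates a fixed nonzero measure, uniformly in the initial state. $\square$

*Remark 2.* Let $p$ be the multiscale measure of $H$, and reweight the process of Definition 3 by the martingale $Y$. A child is then selected with probability proportional to $p_a(1+v_a/w_a)$, and $v_a/w_a$ has the original law of $v_a$. This is the clock process with $q$ replaced by $p$. So, up to a bounded boundary factor, tilting by $\exp\sum_iH(\xi_i)$ at a single temperature replaces the base measure by the multiscale measure.

### 4.2 Quantization of the temperatures

**Theorem 6.**

(i) *For all $c_1,\dots,c_r>0$, some exponentially mixing stream realizes $I$.*

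(ii) *Some hidden Markov stream realizes $I$ if and only if all $c_\ell$ are rational.*

(iii) *Its hidden chain can be taken aperiodic if and only if all $c_\ell$ are integers. In that case $D(1)=\prod_\ell c_\ell^{|B_\ell|-|B_{\ell-1}|}$, and the least number of hidden states lies between $D(1)$ and $D(1)\prod_\ell k_\ell^{|B_{\ell-1}|}$.*

(iv) *Some ergodic Markov chain of finite order on $X$ realizes $I$ if and only if all $c_\ell$ equal $1$. The same holds for streams of finite energy.*

*Remark 3.* An irreducible nonnegative matrix can be made stochastic using its Perron eigenvalue and eigenvector. Hence (ii) and (iii) describe when $P(H)$ is, for all $H$ and up to a constant, the pressure of a finite-state one-dimensional chain at unit temperature in the one-site field $H$. A primitive transfer matrix exists exactly when the temperature of each level is an integer multiple of the temperature of the chain.

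*Proof of Theorem 6.* (i) By Proposition 5(b), the clock process has a stationary version that is exponentially mixing. By Proposition 5(a) and (2.4),

$$
\frac1n\log\mathbb E\exp\sum_{i\le n}H(\xi_i)\longrightarrow P(H).
$$

The Gärtner–Ellis theorem [8, Theorem 2.3.6] and (2.5) give the LDP.

(ii) Necessity is Theorem 1(a). For rational weights take the counter scheme with $s=1$, for which $|N_n|-n$ is bounded. Append its batches to a queue, initially loaded with enough balls, and release one ball per step. The queue stays nonempty and of bounded length, so the counters and the queue form a finite chain. On any closed class of this chain, the released counts differ from $N_n$ by $O(1)$. Hence $\Lambda=P$.

(iii) A hidden Markov stream realizing $I$ satisfies (2.7) with $s=1$. By Lemma 3(c), its transition matrix has all $g_0(1)$-th roots of unity as eigenvalues. Aperiodicity forces $g_0(1)=1$, which means that all $c_\ell$ are integers.

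Conversely, for integer weights the clock process has finitely many states. By Proposition 5(b) it has a single closed class, which is aperiodic. In that class every parent has a child in its first phase, which leaves at most $k_\ell c_\ell^{k_\ell-1}$ configurations for each parent in $B_{\ell-1}$. This is the upper bound. The lower bound is Theorem 1(c), since $g_\ell(1)=c_\ell$.

(iv) If all $c_\ell=1$, then $I=D_{\rm KL}(\cdot\|q)$ and independent samples realize it. For the converse, first consider any hidden Markov stream realizing $I$, and write $A(z)=\sum_xz_xA_x$. Take leaves $x,y$ whose paths from the root first differ at level $\ell$. Set $z_x=1$, $z_y=t$, and let the other variables tend to zero in (2.3). Then

$$
W=\big(\alpha+\beta t^{1/c_\ell}\big)^{c_\ell} \tag{4.3}
$$

for some constants $\alpha,\beta>0$. By continuity, this equals $\rho(A_x+tA_y)$.

For an ergodic Markov chain of order $j$, take the allowed words of length $j$ as states. The matrix $A_x^j$ has at most one nonzero column, that of the word $x\cdots x$. Hence $\rho(A_x)=\alpha^{c_\ell}>0$ is a simple eigenvalue, and this word carries a loop. The loop makes the chain aperiodic, so $c_\ell$ is an integer by (iii). Simplicity makes (4.3) analytic at $t=0$, so $1/c_\ell$ is an integer too. Thus $c_\ell=1$.

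Finally, let a stream of finite energy realize $I$. Fix $b\in B_\ell$ and tilt $(\xi_1,\dots,\xi_n)$ by $H=-t\mathbf 1_b$, with $t>0$. The tilted probability that $\xi_i\in b$ lies in $[\delta e^{-t},\delta^{-1}e^{-t}]$. By Varadhan's lemma and convexity, the same bounds hold for $-\partial_tP(-t\mathbf 1_b)$. By (2.3), this derivative is of order $e^{-t/c_\ell}$ as $t\to\infty$. Hence $c_\ell=1$. $\square$

## 5 Approximate realizations

Irrational temperatures have no finite-state realization, but they can be approximated with very little memory. Let $\varepsilon_d$ be the infimum of $\sup_{p\in\mathcal P_X}|I'(p)-I(p)|$ over the rate functions $I'$ of hidden Markov streams with at most $d$ states. Put

$$
\delta_d=\max_{1\le\ell\le r}\ \min_{1\le j\le d}\operatorname{dist}(j/c_\ell,\mathbb Z).
$$

**Theorem 7.** *There is a constant $C$, depending on $X$, $q$ and the weights, such that for all $d\ge1$*

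$$
(\delta_d/C)^{Cd^2}\ \le\ \varepsilon_d\ \le\ C\exp\big(-d^{1/(2M)}/C\big). \tag{5.1}
$$

*If some $c_\ell$ is irrational and not a Liouville number, the least $d$ with $\varepsilon_d\le\varepsilon$ satisfies $\log d\asymp\log\log(1/\varepsilon)$ as $\varepsilon\to0$.*

The upper bound uses root-exponential rational approximation of fractional powers, a phenomenon that goes back to Newman [12]. We obtain it by the standard device of Gaussian quadrature on dyadic intervals.

*Proof.* By Legendre duality, $\sup_p|I'-I|=\sup_H|\Lambda-P|$. The value of $C$ may change from line to line.

*Upper bound.* Fix $\theta\in(0,1)$ and a large integer $n$. By (4.1), $w^{-\theta}$ is the integral of $(w+v)^{-1}$ against $\pi^{-1}\sin(\pi\theta)\,v^{-\theta}\mathrm dv$. Discretize this measure as follows. Move the mass of $[0,2^{-n}]$ to $0$, and discard the mass above $2^n$. On each of the $2n$ dyadic intervals in between, use the $n$-point Gaussian quadrature of the measure, which has positive weights. This gives

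$$
Q(w)=\sum_i\frac{\alpha_i}{w+v_i},\qquad \alpha_i>0,
$$

with $2n^2+1$ terms.

On a dyadic interval, the Taylor polynomial of $v\mapsto(w+v)^{-1}$ of degree $2n-1$ at the midpoint has relative error at most $9^{-n}$. The quadrature is exact on that polynomial. The discarded tail contributes at most $C2^{-n\theta}$. Moving mass to $0$ increases the integral, by at most $C2^{-n(1-\theta)}/w$. With $\sigma=2^{-n/2}$ and $\bar w=1/\min_aq_a$, it follows that

$$
w^\theta Q(w)\ge1-Ce^{-n/C}\ \text{ on }(0,\bar w],\qquad w^\theta Q(w)\le1+Ce^{-n/C}\ \text{ on }[\sigma,\bar w].
$$

In Definition 3, replace each $\pi_\theta$ by the law giving mass $\alpha_i/((1+v_i)Q(1))$ to $v_i$. The mean of $(1+v)/(w+v)$ becomes $Q(w)/Q(1)$. Hence, with $\epsilon=Ce^{-n/C}$,

$$
\widetilde G^p\le G^p+\epsilon\ \text{ for all $p$ with full support},\qquad \widetilde G^p\ge G^p-\epsilon\ \text{ if all }p_a\ge\sigma q_a .
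$$

The new clock process has at most $(Cn^2)^M$ states. Restrict it to a closed class. Its pressure $\Lambda$ is monotone and satisfies $\Lambda(H+t)=\Lambda(H)+t$. By Proposition 5(a), $\Lambda(\widetilde G^p)=0$. Therefore $\Lambda(G^p)\ge-\epsilon$.

For the reverse bound define $p'$ by $p'_a=(1-\sigma)p_a+\sigma q_a$. Then

$$
G^p\le G^{p'}+C\sigma\le\widetilde G^{p'}+\epsilon+C\sigma,
$$

so $\Lambda(G^p)\le\epsilon+C\sigma$. By (2.4), $\sup_H|\Lambda-P|\le Ce^{-n/C}$. This proves the upper bound for large $d$. Independent samples cover the remaining values of $d$, after increasing $C$.

*Lower bound.* Since $\delta_d$ is nonincreasing, it suffices to consider a stream with exactly $d$ states and $\sup_H|\Lambda-P|\le\varepsilon\le1$. We may assume $\delta_d>0$. Let $\ell$ attain the maximum defining $\delta_d$, and take $x,y$ as in (4.3). Choose $\eta_0\ge0$ such that $u\mapsto(\alpha+\beta u)^{c_\ell}$ is holomorphic and bi-Lipschitz on $|u|\le e^{-\eta_0/c_\ell}$. For $\operatorname{Re}\eta\le-\eta_0$ set

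$$
w(\eta)=\big(\alpha+\beta e^{\eta/c_\ell}\big)^{c_\ell},\qquad f(\eta)=\det\big(w(\eta)-A_x-e^\eta A_y\big).
$$

Both $w(\eta)$ and the eigenvalues of $A_x+e^\eta A_y$ have modulus at most $1$, so $|f|\le2^d$. For real $\eta$ the Perron root is within $\varepsilon$ of $w(\eta)$, so $|f|\le2^d\varepsilon$.

Consider the quadrant $\operatorname{Re}\eta<-\eta_0$, $\operatorname{Im}\eta>0$, and the points $\eta^{(j)}=-\eta_0-1+2\pi ij$ for $0\le j\le d$. For $j\ge1$, the harmonic measure of the real side seen from $\eta^{(j)}$ is

$$
\frac2\pi\arctan\frac1{2\pi j}\ge\frac1{20d}.
$$

The two-constants theorem gives $|f(\eta^{(j)})|\le2^d\varepsilon^{1/(20d)}$, and this also holds for $j=0$.

The matrix $A_x+e^\eta A_y$ is the same at all these points. The $d+1$ numbers $w_j=w(\eta^{(j)})$, however, are separated by at least $\delta_d/C$. Lagrange interpolation of the monic characteristic polynomial at these numbers gives

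$$
1=\sum_{j=0}^d\frac{f(\eta^{(j)})}{\prod_{i\ne j}(w_j-w_i)}\le(d+1)\,2^d\,\varepsilon^{1/(20d)}\,(C/\delta_d)^d .
$$

This is the lower bound in (5.1).

If some $c_\ell$ is irrational and not Liouville, then $\delta_d\ge d^{-C}/C$. Hence $\varepsilon_d\ge\exp(-Cd^2\log(d+1))$, and the last assertion follows. $\square$

## 6 Conclusions

The multiscale rate function strongly constrains the mechanisms that produce it. Among finite-state schemes with bounded batches, it forces rational temperatures, a population that is deterministic up to a bounded error, and a prescribed set of relaxation eigenvalues. The reinforced multinomial process of [1] has exactly these eigenvalues and no others, so it uses the least possible memory.

Creating and destroying balls is not essential. A hierarchy of clocks realizes all positive temperatures with one ball per step. An aperiodic finite-state realization with one ball per step exists precisely for integer temperatures.

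We have not treated unbounded batches, since Lemma 2 uses the algebraic nature of the Perron root. For streams with integer temperatures we have found the least number of states only up to a factor depending on $X$. Theorem 7 gives the order of the memory in bits under its Diophantine hypothesis, but the two exponents in (5.1) do not match.
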